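# Skip Context Tree Switching by Bayes' Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Skip Context Tree Switching is a sequence predictor that competes with prediction suffix trees which may ignore up to $K$ stretches of their context. Bellemare, Veness and Talvitie bounded its regret by estimating the leaves and each level of internal nodes separately, then combining the estimates recursively. We prove the same bound, with the same constants, by following a single number through time: the product of the normalised weights that the algorithm gives to the choices of the competing tree. Apart from the cost of switching, this product obeys Bayes' rule exactly, so no induction over the tree is needed. The argument also covers competitors that change over time.

## 1. Introduction

Predicting a symbol from its predecessors is a basic task in compression and in model-based reinforcement learning. Context Tree Weighting (CTW, Willems et al., 1995) approaches it by averaging over prediction suffix trees. Context Tree Switching (CTS, Veness et al., 2012) lets each node of the tree revise its choice over time. Skip Context Tree Switching (SkipCTS, Bellemare et al., 2014) also lets a node pass over irrelevant symbols.

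The main theorem of Bellemare et al. (2014) says that the regret of SkipCTS against a tree $\mathcal S$, after $n$ symbols, is at most
$$[\ell(\mathcal S)+1]\log n+\Gamma_D^K(\mathcal S).$$
Here $\ell(\mathcal S)$ is the largest number of symbols the tree reads to make a prediction, and $\Gamma_D^K(\mathcal S)$ is its description length. Their proof works node by node. It unrolls each weight over the times at which its node was visited, and must then reassemble these subsequences across the tree.

We give a proof in which there is nothing to reassemble. One symbol touches one path of the competing tree. Along that path, each node's prediction appears once in a denominator, at the node itself, and once in a numerator, at its parent. Only the predictions of the root and of the leaf's estimator survive, and their ratio is the factor in Bayes' rule. The proof is complete at Theorem 1 and relies on no outside result.

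## 2. Background

Let $\mathcal X$ be a finite alphabet. We write $x_{1:n}$ for $x_1\dots x_n$, $x_{<t}$ for $x_{1:t-1}$, and $\epsilon$ for the empty string. Logarithms are to base 2. A sequential model $\rho$ gives $x_{1:n}$ the probability $\rho(x_{1:n})=\prod_{t=1}^n\rho(x_t\mid x_{<t})$. The regret of a predictor $\xi$ against a model $\psi$ is
$$\mathcal R_n(\xi,\{\psi\}):=\log\psi(x_{1:n})-\log\xi(x_{1:n}).$$

### 2.1. Bayesian Mixture Models

In a Bayesian mixture $\xi$, the posterior weight of a model $\psi$ starts at its prior weight $w$ and is multiplied in round $t$ by
$$\psi(x_t\mid x_{<t})\,/\,\xi(x_t\mid x_{<t}).$$
Since it never exceeds one, the regret is at most $-\log w$. Herbster & Warmuth (1998) follow each reweighting with a step that shares weight among the models, and bound the regret by following the competitor's weight through both steps. We use their scheme of proof.

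### 2.2. Context Trees

For CTW, the posterior probability of a tree is a product with one factor per node (see Papageorgiou & Kontoyiannis, 2024, Section 3.2). SkipCTS is not a mixture over fixed trees, so that formula does not apply to it. We can nevertheless form the analogous product and check directly how it evolves.

## 3. Skip Context Tree Switching

We first restate the algorithm of Bellemare et al. (2014), separating its update into two steps. We then prove their theorem.

### 3.1. Partial Context Matches

Fix a depth $D$ and a number of skips $K$. As usual, $D$ fixed symbols $x_{1-D},\dots,x_0$ provide the initial context. A *context* is a string $c$ over $\mathcal X\cup\{\star\}$ of length $|c|\le D$. It is *active* in round $t$ if it agrees with $x_{t-|c|}\dots x_{t-1}$ wherever it does not have the wildcard $\star$. Let $x^c_{<t}$ list the symbols seen in the earlier rounds in which $c$ was active. Let $\ell(c)$ count the letters of $c$ other than $\star$, and let $\kappa(c)$ count its maximal runs of wildcards.

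The *nodes* are the root $\epsilon$ and the contexts that begin with a letter of $\mathcal X$ and have $\kappa(c)\le K$. Every node has the *option* of stopping, written $\circ$. A node with $|c|<D$ has the further options $l=0,\dots,r(c)-1$, where
$$r(c):=\begin{cases}1&\text{if }\kappa(c)=K,\\ D-|c|&\text{otherwise.}\end{cases}$$
Option $l$ skips $l$ symbols and reads the next one. Its *children* are the nodes $a\star^l c$ for $a\in\mathcal X$. If $c$ is active then exactly one of these children is active, and otherwise none is.

### 3.2. Algorithm

Each node $c$ holds a base estimator $\rho_c$, which may be any sequential model, a value $\xi_c$, and a weight $w_{c,j}$ for each option $j$. Initially $\xi_c=1$ and $w_{c,j}=w^0_{c,j}$. The initial weights of a node may be any nonnegative numbers with sum at most one. Round $t$ has two steps, and neither changes an inactive node.

**Reweighting.** Visit the active nodes from longest to shortest. At $c$, set $p_{c,\circ}:=\rho_c(x_t\mid x^c_{<t})$ and $p_{c,l}:=z_{c'}$, where $c'$ is the active child under option $l$. Then put
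$$w_{c,j}\leftarrow w_{c,j}\,p_{c,j},\qquad \xi_c\leftarrow\sum_j w_{c,j},\tag{1}$$
and let $z_c$ be the ratio of the new $\xi_c$ to the old one.

**Sharing.** At each active node with $|c|<D$, put
$$w_{c,j}\leftarrow\frac{t}{t+1}\,w_{c,j}+\frac{\xi_c-w_{c,j}}{r(c)(t+1)}.\tag{2}$$

These are Equations 3–6 of Bellemare et al. (2014), together with their rule for $|c|=D$. In their notation $w_{c,\circ}=\alpha_c$ and $w_{c,l}=\beta_{c,l}$. The output $\xi_{\text{SkipCTS}}(x_{1:t})$ is the value of $\xi_\epsilon$ after round $t$, so in that round $z_\epsilon=\xi_{\text{SkipCTS}}(x_t\mid x_{<t})$.

Initially and after each step we have
$$0\le w_{c,j}\le\xi_c.\tag{3}$$
Indeed, (1) makes $w_{c,j}$ a summand of $\xi_c$, and (2) adds a fraction of $w_{c,j}$ to a fraction of $\xi_c-w_{c,j}$.

### 3.3. Regret Analysis

We define the competitors and attach a number to each. Lemma 1 describes what one round does to this number, and Theorem 1 multiplies over the rounds.

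**Definition 1.** A *skip prediction suffix tree* is a pruning of the context tree. Starting at the root, choose one option $j(c)$ at each node $c$ reached, and continue to all children of that option unless $j(c)=\circ$. Let $\mathcal V$ be the set of nodes reached. We name the tree by its set of leaves $\mathcal S:=\{c\in\mathcal V:j(c)=\circ\}$, and call it *$k$-skip* if $\kappa(c)\le k$ for every leaf. Put
$$\ell(\mathcal S):=\max_{c\in\mathcal S}\ell(c),\qquad \Gamma_D^K(\mathcal S):=-\sum_{c\in\mathcal V}\log w^0_{c,j(c)}.$$

By Section 3.1, the active nodes of $\mathcal V$ in any round form a path $\epsilon=c_0,c_1,\dots,c_m$ ending at a leaf. Each edge reads one letter, so $m\le\ell(\mathcal S)$. The tree predicts with the estimator at that leaf:
$$\psi_{\mathcal S}(x_t\mid x_{<t}):=\rho_{c_m}(x_t\mid x^{c_m}_{<t}).$$

The number we follow is
$$\Phi:=\prod_{c\in\mathcal V}\frac{w_{c,j(c)}}{\xi_c}.$$
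For now, take the initial weights and the numbers $\rho_c(x_t\mid x^c_{<t})$ to be positive, so that every $\xi_c$ is positive.

**Lemma 1.** *In round $t$, reweighting multiplies $\Phi$ by exactly $\psi_{\mathcal S}(x_t\mid x_{<t})/\xi_{\text{SkipCTS}}(x_t\mid x_{<t})$, and sharing multiplies it by at least $\left(\frac t{t+1}\right)^{\ell(\mathcal S)+1}$.*

*Proof.* Only the factors on the active path $c_0,\dots,c_m$ change. Reweighting multiplies the factor at $c$ by $p_{c,j(c)}/z_c$, and hence multiplies $\Phi$ by
$$\frac{z_{c_1}}{z_{c_0}}\cdot\frac{z_{c_2}}{z_{c_1}}\cdots\frac{z_{c_m}}{z_{c_{m-1}}}\cdot\frac{p_{c_m,\circ}}{z_{c_m}}=\frac{p_{c_m,\circ}}{z_\epsilon}=\frac{\psi_{\mathcal S}(x_t\mid x_{<t})}{\xi_{\text{SkipCTS}}(x_t\mid x_{<t})}.$$
By (2) and (3), sharing multiplies each of the $m+1\le\ell(\mathcal S)+1$ factors by at least $t/(t+1)$. □

**Theorem 1** (Bellemare et al., 2014). *Let $\mathcal S$ be a $k$-skip prediction suffix tree of depth at most $D$, and run SkipCTS with parameters $D$ and $K\ge k$. For every $n\ge1$ and every $x_{1:n}\in\mathcal X^n$,*
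$$\mathcal R_n(\xi_{\text{SkipCTS}},\{\psi_{\mathcal S}\})\le[\ell(\mathcal S)+1]\log n+\Gamma_D^K(\mathcal S).$$

*Proof.* The product $\Phi$ starts at $2^{-\Gamma_D^K(\mathcal S)}$, and by (3) it never exceeds one. Just after the $n$th reweighting there have been $n-1$ sharing steps. Since $\prod_{t=1}^{n-1}\frac t{t+1}=\frac1n$, Lemma 1 gives
$$1\ \ge\ \Phi\ \ge\ 2^{-\Gamma_D^K(\mathcal S)}\;n^{-\ell(\mathcal S)-1}\;\frac{\psi_{\mathcal S}(x_{1:n})}{\xi_{\text{SkipCTS}}(x_{1:n})}.\tag{4}$$
Taking logarithms proves the bound. □

The positivity assumption loses nothing. Multiply the outer terms of (4) by $\xi_{\text{SkipCTS}}(x_{1:n})$. Both sides are then continuous in the initial weights and base predictions wherever the algorithm is defined, that is, wherever it does not divide by zero. The inequality therefore extends to zero values.

Because Lemma 1 concerns a single round, the competitor may change between rounds. Only its new choices have to be paid for.

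**Corollary 1.** *Let $\mathcal S_1,\dots,\mathcal S_n$ be skip prediction suffix trees with $\ell(\mathcal S_t)\le L$, and let $\psi$ predict as $\psi_{\mathcal S_t}$ in round $t$. Let $\mathcal N_t$ be the set of pairs $(c,j)$ chosen by $\mathcal S_t$ but not by $\mathcal S_{t-1}$. Then*
$$\mathcal R_n(\xi_{\text{SkipCTS}},\{\psi\})\le(L+1)\log n+\Gamma_D^K(\mathcal S_1)+\sum_{t=2}^n\sum_{(c,j)\in\mathcal N_t}\log\max\{Dn,\,1/w^0_{c,j}\}.$$

*Proof.* Repeat the proof of Theorem 1, replacing $\Phi$ by the product for $\mathcal S_t$ just before round $t$. Removing factors cannot decrease $\Phi$. An inserted factor $w_{c,j}/\xi_c$ equals $w^0_{c,j}$ if $c$ has never been active. Otherwise, let $s<n$ be the last round in which $c$ was active. The factor is $1$ if $|c|=D$. If $|c|<D$, then by (2) it is at least $1/(r(c)(s+1))\ge1/(Dn)$. □

## 4. Examples

Definition 1 makes explicit two conventions of the original theorem. The following examples show that the theorem is false without either one. They play no part in its proof.

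### 4.1. The Root Must Be Counted

Bellemare et al. (2014) define $\Gamma_D^K$ as a sum over leaves and *choice nodes*, which they describe as the branching nodes of the tree. This is the sum in Definition 1. Their recursion includes the root, although their formal definition and worked example leave it out. (That definition can also be read as listing extra pairs $(c,l)$, which only weakens the bound.)

To see that the root is needed, take $\mathcal X=\mathcal S=\{0,1\}$, $D=n=1$ and $K=0$. Use the standard initial weights: $\frac12,\frac12$ at the root and $1$ at each leaf. Let both leaf estimators give $x_1$ probability one, and let $\rho_\epsilon$ be uniform. The regret is $\log\frac43$, whereas the bound without the root would be zero.

### 4.2. The Competitor Must Be a Pruning

Bellemare et al. introduce their theorem as a statement about prunings of the context tree, and phrase it using *proper suffix sets*. These are sets of contexts of which exactly one is active after any history. With wildcards, such a set need not be a pruning, and then the regret can be linear.

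Take $\mathcal X=\{0,1\}$, $D=2$, $K=1$, positive initial weights, and $\mathcal S=\{0\star,\,10,\,11\}$. Let $x_t=1-x_{t-2}$. Let $\rho_{0\star}$ always predict $1$, let $\rho_{10}$ and $\rho_{11}$ always predict $0$, and let every other estimator be uniform. Then $\psi_{\mathcal S}(x_{1:n})=1$.

Sharing keeps a fraction $t/(t+1)$ of each weight in place and spreads the rest over the other options. So $\sum_jw_{c,j}\le\xi_c$ throughout, and $z_c\le\max_jp_{c,j}\le1$. At the root it follows that:

- $p_{\epsilon,\circ}=\frac12$ in every round;
- $p_{\epsilon,0}\le\frac12$ when $x_{t-2}=0$;
- $p_{\epsilon,1}\le\frac12$ when $x_{t-2}=1$.

Since $x_t\ne x_{t-2}$, every root option receives a factor of at most $\frac12$ in one of the rounds $t,t+1,t+2$. A fraction $t/(t+2)$ of each weight stays in place through the two intervening sharing steps. Hence
$$\frac{\xi_{\text{SkipCTS}}(x_{1:t+2})}{\xi_{\text{SkipCTS}}(x_{<t})}\le\frac12\cdot\frac t{t+2}+\frac2{t+2}\le\frac56,$$
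and the regret is at least $\lfloor n/3\rfloor\log\frac65$.

## 5. Discussion

The closest earlier proof is that of Bellemare et al. (2014), which extends the CTS bound of Veness et al. (2012). The form of the bound, and the use of a global clock to make the switching costs telescope, come from those papers. The 2014 proof has three lemmas. The first unrolls the leaf weights and uses the partition of time that the leaves induce. The second groups the internal nodes by effective length and rewrites each child's prediction as a product over all its siblings. The third applies the second recursively, carrying the last symbol separately. The present proof needs no partition of time, no levels, no products over siblings and no recursion. The one cancellation in Lemma 1 does their work.

Other analyses of switching in trees also account for each node's history separately. Mattern (2023) adds up local regret bounds by induction on the competing partition. Lhéritier & Cazals (2019) give each node its own clock and obtain a logarithmic term for every node. Neither result, as stated, gives the coefficient $\ell(\mathcal S)+1$. Here that coefficient is just a bound on the number of factors of $\Phi$ that one round can change.

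Following a competitor's weight (Herbster & Warmuth, 1998) and writing a tree posterior as a product (Papageorgiou & Kontoyiannis, 2024) are both established ideas. What we add is the observation that the product obeys Bayes' rule under reweighting from *any* state of the nodes, including the states that sharing produces.

The initial weights enter only through (3) and the starting value of $\Phi$, so they need not sum to exactly one. The proof therefore covers the default weights as printed by Bellemare et al., which sum to $1-1/(4r(c))$ when $|c|<D$ and $\kappa(c)<K$.

## 6. Conclusion

The regret bound for SkipCTS follows from three facts about one product of weights: reweighting updates it by Bayes' rule, sharing reduces it along only one path, and it never exceeds one. The same facts cover CTS, which is the case $K=0$, and sequences of competing trees.
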